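\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bk}{\mathrm{Bk}}
\newcommand{\tM}{\widetilde{M}}

\title{Partially Observable Risk-Sensitive Planning with Few Beta Vectors:\\
Risk Seeking Is Easy and Risk Aversion Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk beliefs and beta vectors turn a POMDP with the entropic risk objective into a dynamic program, but that program stores one beta vector per history. We ask how many beta vectors are needed when the hidden state can be guessed from each observation with probability $\lambda$. The answer depends on the sign of the risk level $\gamma$. With $O$ observations, $A$ actions and horizon $H$, we compute an $\epsilon$-optimal policy from $(2OA)^{\mathcal{O}((\iota+(-\gamma)^+H)/\lambda)}$ beta vectors in comparable time, where $\iota$ is logarithmic in the parameters. We also prove a matching unconditional lower bound. Thus risk-seeking planning is quasi-polynomial, even though the objective can be dominated by exponentially rare events. Risk-averse planning is PSPACE-hard for every fixed $\gamma<0$ and $\lambda<1$. The earlier quasi-polynomial planners are risk-neutral, and we show that finite-window policies fail once $\gamma>0$. Our analysis replaces forgetting by a rank-collapse theorem: relative to the optimal risk-seeking value, the risk belief retains at most $1/\lambda$ dimensions of its past.
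\end{abstract}

\section{Introduction}

An agent that acts on noisy measurements often cares about more than its mean return. A cautious operator gives extra weight to rare failures, while a search for a rare success does the opposite. The standard model for both is a Partially Observable Markov Decision Process (POMDP) with the entropic risk measure $\frac1\gamma\ln\E e^{\gamma\sum_h r_h}$ \cite{JBE,BR}.

Zhang, Chen and Huang \cite{ZCH} study learning in this model with hindsight observation. They express the value through the inner product of a \emph{risk belief} and a \emph{beta vector}, and their algorithm BVVI computes both at every history. They note that this is computationally inefficient and suggest point-based approximation, without a guarantee. For risk-neutral agents, an informative sensor is enough for quasi-polynomial planning \cite{GMR,DJS}. This leads to the following question.

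\textbf{With an informative sensor, how many beta vectors does a risk-sensitive agent need, and how does this number depend on its attitude to risk?}

There are two obstacles. First, additive accuracy in the entropic risk means \emph{relative} accuracy in $\E e^{\gamma\sum_h r_h}$. An event of probability $e^{-\Theta(|\gamma|H)}$ can carry nearly all of this expectation, so unlikely histories cannot be discarded. Second, the risk belief is not a Bayesian posterior. The exponential weights can cancel the information in the observations exactly, so the risk belief may keep its past forever.

We show that these obstacles are decisive for a risk-averse agent and can be overcome for a risk-seeking one. Our contributions are the following.
\begin{itemize}
\item \emph{Algorithm.} We give a point-based value iteration whose belief points come from restarting the risk belief at sparse priors. For every fixed $\gamma>0$ and $\lambda>0$ it runs in quasi-polynomial time, with no assumption on the transitions (Theorem~\ref{thm:upper}). It also maximizes arbitrarily small reachability probabilities to relative error (Corollary~\ref{cor:reach}).
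\item \emph{Lower bounds.} The number of beta vectors it uses is optimal up to a constant in the exponent, for both signs of $\gamma$ (Theorem~\ref{thm:width}). Risk-averse planning is PSPACE-hard even with an almost perfect sensor (Theorem~\ref{thm:hard}).
\item \emph{Memory.} In an observable model with five states, a risk-seeking agent loses a constant even when it uses a window of length $\Omega(H)$ (Theorem~\ref{thm:window}).
\item \emph{Techniques.} We prove that products of risk belief updates collapse to rank at most $1/\lambda$ (Theorem~\ref{thm:collapse}). The proof uses a volume potential built from the optimal risk-seeking value function.
\end{itemize}

\section{Related Work}

\textbf{Risk-sensitive POMDP.} The risk belief is the information state of James, Baras and Elliott \cite{JBE}; see \cite{BR,AKLO} for other utilities. Beta vectors are from \cite{ZCH}. Sampling-based planners for a different risk measure appear in \cite{PI}. We know of no earlier sub-exponential planner for a fixed $\gamma\neq0$ under the sensor assumptions used here. In learning, an exponential cost in $|\gamma|H$ arises for both signs of $\gamma$, even under full observation \cite{Fei}.

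\textbf{Planning with informative sensors.} General POMDPs are PSPACE-hard to solve \cite{PT} and hard to approximate \cite{LGM}. The two closest results are risk-neutral. Golowich, Moitra and Rohatgi \cite{GMR} show that in an $\alpha$-observable POMDP the Bayesian belief forgets its prior. Hence windows of length $\mathcal{O}(\alpha^{-4}\ln(SH/\epsilon))$ suffice. Dobson, Jog and Shiu \cite{DJS} introduce the weaker condition of $\lambda$-decodability and plan in time $(SOAH/\epsilon)^{\mathcal{O}(\ln(H/\epsilon)/\lambda)}$. They discard trajectories with a long run of decoding failures and represent the belief as a short mixture. We adopt their assumption and their view that a low-dimensional belief can replace forgetting. Their truncation does not carry over, because the entropic objective can multiply the weight of the discarded trajectories by up to $e^{|\gamma|H}$.

\textbf{Tools.} Point-based backups are from \cite{PGT}, and their analysis through covers of optimally reachable beliefs follows \cite{HLR}. Volume growth was used to study filter stability by Atar and Zeitouni \cite{AZ}. Our potential combines minimization over bases of fixed determinant, as in Lewis's lemma \cite{Lewis}, with the idea of an extremal norm for matrix products \cite{RS}. The hardness proof adapts the reduction of \cite{PT} and the erasure sensor of \cite{GMR}. That occasional revelations leave almost-sure objectives hard was shown in \cite{BFG}.

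\paragraph{Notations} We write $x^+=\max\{x,0\}$, $[n]=\{1,\dots,n\}$, and $\Delta(\mathscr S)$ for the probability simplex. The standard basis vectors are $e_s$, the all-ones vector is $\one$, and $|\cdot|$ is the Euclidean norm. Row $s$ of a matrix $Y$ is $Y_s$. The $k$-th largest singular value of $M\in\R^{S\times S}$ is $\mathsf s_k(M)$, which is zero for $k>S$. Finally, $\kl(q,\lambda)=q\ln\frac q\lambda+(1-q)\ln\frac{1-q}{1-\lambda}$.

\section{Problem Formulation}

\paragraph{The POMDP Model} We use the model of \cite{ZCH}, with known parameters. The state, observation and action spaces $\mathscr S,\mathscr O,\mathscr A$ have sizes $S,O,A$. The first state is $s_1\sim\mu_1$. At step $h\in[H]$ the agent selects $a_h$ from the history $f_h=(a_1,o_2,\dots,a_{h-1},o_h)$ and earns $r_h(s_h,a_h)\in[0,1]$. Then $s_{h+1}\sim\mathbb T_{h,a_h}(\cdot|s_h)$ and $o_{h+1}\sim\bO_{h+1}(\cdot|s_{h+1})$.

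\paragraph{Informative Sensors} Let $\lambda\in(0,1)$. The model is \emph{$\lambda$-decodable} \cite{DJS} if there are probability kernels $\phi_h(s|o)$ with $\sum_o\bO_h(o|s)\phi_h(s|o)\ge\lambda$ for all $s$ and $h$. Since a maximum is at least an average, this implies
\begin{equation}\label{eq:guess}
\sum_o\max_s\, p(s)\,\bO_h(o|s)\ \ge\ \lambda\|p\|_1\qquad\text{for all }p\in\R_+^S .
\end{equation}
The model is \emph{$\alpha$-observable} \cite{EKM,GMR} if $\|\bO_h(p-p')\|_1\ge\alpha\|p-p'\|_1$ for all $h$ and all $p,p'\in\Delta(\mathscr S)$. Every $\alpha$-observable model is $c\alpha^2$-decodable for a universal constant $c>0$ \cite{DJS}.

\paragraph{Planning using Entropic Risk Measure} For $\gamma\ne0$, let
\[
Z(\pi)=\E^\pi\Big[e^{\gamma\sum_{h=1}^Hr_h(s_h,a_h)}\Big],\qquad J(\pi)=\frac1\gamma\ln Z(\pi).
\]
The agent is risk-seeking if $\gamma>0$ and risk-averse if $\gamma<0$. A randomized policy is a mixture of deterministic ones, and $Z$ is linear in the mixture. Hence some deterministic $\pi^\star$ maximizes $J$. A policy is \emph{$\epsilon$-optimal} if $J(\pi)\ge J(\pi^\star)-\epsilon$. Throughout, $\epsilon\in(0,1]$ and
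\[
\iota=\ln\frac{2(1+|\gamma|)SH}{\epsilon}.
\]

A \emph{controller} is a layered graph with one layer per step and a starting node. Each node carries an action and, for each observation, an edge to the next layer. The \emph{width} is the size of the largest layer.

\section{Upper Value Function and the Bellman Equations}

Define the nonnegative matrices
\[
P_{h,a}=\mathbb T_{h,a}\,\mathrm{diag}\big(e^{\gamma r_h(\cdot,a)}\big),\qquad
D_{h,o}=\mathrm{diag}\big(\bO_h(o|\cdot)\big),\qquad
\mathsf U_{h,a,o}=D_{h+1,o}P_{h,a}.
\]
The \emph{risk beliefs} are $\sigma_1=\mu_1$ and $\sigma_{h+1,(f_h,a,o)}=\mathsf U_{h,a,o}\,\sigma_{h,f_h}$. In \cite{ZCH} the update has an extra factor $O$, which cancels against a uniform reference measure. We drop both.

The \emph{backups} of a set $\Gamma\subset\R^S$ at step $h$ are
\[
\Bk_h(\Gamma)=\Big\{\sum_o\mathsf U_{h,a,o}^\top\beta_o\ :\ a\in\mathscr A,\ \beta_o\in\Gamma\text{ for each }o\Big\}.
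\]
Put $\Gamma^{\rm all}_{H+1}=\{\one\}$ and $\Gamma^{\rm all}_h=\Bk_h(\Gamma^{\rm all}_{h+1})$. By backward induction, $\Gamma_h^{\rm all}$ consists of the \emph{beta vectors} $\beta(s)=\E[e^{\gamma\sum_{t\ge h}r_t}\mid s_h=s]$ of the deterministic policies that start at step $h$.

Sets with $\Gamma_{H+1}=\{\one\}$ and $\Gamma_h\subseteq\Bk_h(\Gamma_{h+1})$ define a controller with one node per vector. Started at $\beta\in\Gamma_1$, it has $Z=\langle\mu_1,\beta\rangle$. Conversely, every controller gives such sets. So width counts the beta vectors that value iteration keeps at a step.

\begin{definition}[Upper value]
For $\sigma\in\R_+^S$ and either sign of $\gamma$, let
\[
V_h(\sigma)=\max_{\beta\in\Gamma_h^{\rm all}}\langle\sigma,\beta\rangle,\qquad
\bar V_h(\sigma)=\sum_oV_h(D_{h,o}\sigma),\qquad w_h(s)=V_h(e_s).
\]
Write $W_h=\mathrm{diag}(w_h)$ and $\|x\|_{w_h}=\|W_hx\|_1$. Note that $e^{-|\gamma|H}\le w_h(s)\le e^{|\gamma|H}$.
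\end{definition}

A \emph{window} from $t$ to $h$ is a sequence $g=(a_t,o_{t+1},\dots,a_{h-1},o_h)$. Its matrix and normalized matrix are
\[
M_g=\mathsf U_{h-1,a_{h-1},o_h}\cdots\mathsf U_{t,a_t,o_{t+1}},\qquad \tM_g=W_hM_gW_t^{-1}.
\]
A \emph{plan} $\mathcal G$ from $t$ to $h$ is the set of $O^{h-t}$ windows produced by a deterministic rule that chooses each action from the preceding part of the window.

\begin{lemma}[Bellman equations]\label{lem:bellman}
For all $\sigma\in\R_+^S$:
\begin{enumerate}
\item[(a)] $V_h(\sigma)=\max_a\bar V_{h+1}(P_{h,a}\sigma)$ and $\bar V_h(e_s)=w_h(s)$;
\item[(b)] $\max_sw_h(s)\sigma(s)\le V_h(\sigma)\le\|\sigma\|_{w_h}$;
\item[(c)] every plan $\mathcal G$ from $t$ to $h$ satisfies $\sum_{g\in\mathcal G}\|M_g\sigma\|_{w_h}\le S\,V_t(\sigma)$ and $\sum_{g\in\mathcal G}\|\tM_g\one\|_1\le S^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition of $\Bk_h$ and from $\sum_o\bO_h(o|s)=1$. Part (b) holds because beta vectors are nonnegative and $w_h$ is their entrywise maximum. Iterating (a) gives $\sum_gV_h(M_g\sigma)\le V_t(\sigma)$, and (b) gives $\|M_g\sigma\|_{w_h}\le SV_h(M_g\sigma)$. This proves the first bound in (c). For the second, take $\sigma=W_t^{-1}\one$, for which $V_t(\sigma)\le S$.
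\end{proof}

\section{Algorithm Design}

Our algorithm backs up beta vectors only at risk beliefs that start from a sparse prior $L$ steps earlier. Its parameters are
\begin{equation}\label{eq:param}
\eta=\frac{\min\{1,|\gamma|\epsilon\}}{8HS^3}\,e^{-(-\gamma)^+H},\qquad
k=\Big\lceil\frac3\lambda\Big\rceil,\qquad
L=\Big\lceil\frac8\lambda\ln\frac1\eta\Big\rceil .
\end{equation}
Let $\mathcal C\subset\R_+^S$ be the set of vectors with at most $k$ nonzero entries, each of which is an integer power of $1+\eta$ in $[\frac\eta2e^{-|\gamma|H},e^{|\gamma|H}]$. The belief points at step $h$ are
\begin{equation}\label{eq:points}
\mathcal B_h=\begin{cases}
\{M_g\mu_1: g\text{ a window from }1\text{ to }h\},&h\le L,\\
\{M_gc: g\text{ a window from }h-L\text{ to }h,\ c\in\mathcal C\},&h>L.
\end{cases}
\end{equation}
In particular $\mathcal B_1=\{\mu_1\}$.

\begin{algorithm}[h]
\caption{Sparse-Restart Value Iteration (SRVI)}\label{alg}
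\begin{algorithmic}[1]
\STATE \textbf{Input} a $\lambda$-decodable POMDP, risk level $\gamma$, accuracy $\epsilon$
\STATE If $|\gamma|<\epsilon/H^2$, replace $(\gamma,\epsilon)$ by $(\epsilon/H^2,\epsilon/2)$\label{line:small}
\STATE Set $\eta,k,L$ by Eq.~\eqref{eq:param}, and set $\Gamma_{H+1}\gets\{\one\}$
\FOR{$h=H:1$}
\STATE For each $b\in\mathcal B_h$, find $\beta_b\in\Bk_h(\Gamma_{h+1})$ that maximizes $\mathrm{sgn}(\gamma)\langle b,\beta\rangle$
\STATE $\Gamma_h\gets\{\beta_b:b\in\mathcal B_h\}$
\ENDFOR
\STATE \textbf{Return} the controller $\widehat\pi$ defined by $\Gamma_1,\dots,\Gamma_{H+1}$
\end{algorithmic}
\end{algorithm}

To find $\beta_b$, choose the best $\beta_o\in\Gamma_{h+1}$ for each pair $(a,o)$, and then the best $a$. This takes $\mathcal O(OAS(S+|\Gamma_{h+1}|))$ operations. We count arithmetic operations and comparisons, given the numbers $e^{\gamma r_h(s,a)}$. The quantities $V_h$ and $w_h$ appear only in the analysis.

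\section{Main Results}

Theorem~\ref{thm:upper} is proved in Sections~\ref{sec:collapse} and~\ref{sec:error}. The other results of this section are proved in the appendix.

\begin{theorem}[Upper bound]\label{thm:upper}
On every $\lambda$-decodable POMDP, Algorithm~\ref{alg} returns an $\epsilon$-optimal controller. Its width and the number of operations are at most $(2OA)^{C\ell}$, where $C$ is a universal constant and
\[
\ell=\frac1\lambda\Big(\underbrace{\ \iota\ }_{\text{size and accuracy}}+\underbrace{(-\gamma)^+H}_{\text{risk aversion}}\Big).
\]
\end{theorem}

For $\gamma>0$ the second term vanishes, and the risk level enters only through $\ln(1+\gamma)$. In an $\alpha$-observable model the time is then $(2OA)^{\mathcal O(\iota/\alpha^2)}$. One backward pass evaluates a controller, so the same time suffices to estimate $J(\pi^\star)$ within $\epsilon$.

\begin{corollary}[Rare targets]\label{cor:reach}
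Suppose that the model is $\lambda$-decodable and that all nonzero entries of $\mu_1$ and $\mathbb T$ are at least $2^{-m}$, for an integer $m\ge1$. For any $\mathscr S_0\subseteq\mathscr S$, one can find a policy with
\[
\mathbb P^\pi(s_{H+1}\in\mathscr S_0)\ \ge\ (1-\epsilon)\max_{\pi'}\mathbb P^{\pi'}(s_{H+1}\in\mathscr S_0)
\]
in $(2OA)^{\mathcal O(\ln(2SHm/\epsilon)/\lambda)}$ operations.
\end{corollary}

\begin{theorem}[Lower bound on the width]\label{thm:width}
Let $\lambda\le\frac12$, $0<|\gamma|\le1$, $H\ge6$ and $\epsilon\le H^{-2}$. There is a $\lambda$-decodable and $\lambda$-observable POMDP with $S,O,A\le H^3$ in which every $\epsilon$-optimal controller has width greater than $H^n/2$, where
\[
n=\Big\lfloor\min\Big\{\frac{H-2}4,\ \frac{\ln(1/\epsilon)+(-\gamma)^+H}{16\lambda}\Big\}\Big\rfloor .
\]
\end{theorem}

\begin{remark}
In this regime $\iota\le4\ln(1/\epsilon)$. Also, every deterministic policy is a controller of width at most $O^H$. So whenever $n\ge1$, the worst-case number of beta vectors is
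\[
(2OA)^{\Theta(\min\{H,\ (\iota+(-\gamma)^+H)/\lambda\})}.
\]
\end{remark}

\begin{theorem}[Hardness under risk aversion]\label{thm:hard}
Fix rational $\gamma<0$ and $\lambda\in(0,1)$. On POMDPs that are $\lambda$-decodable and $\lambda$-observable, it is PSPACE-hard to distinguish $J(\pi^\star)\ge3H/4$ from $J(\pi^\star)\le H/4$.
\end{theorem}

An \emph{$L$-window policy} chooses each action from the step number and the last $L$ action--observation pairs.

\begin{theorem}[Failure of finite windows]\label{thm:window}
For every $\gamma>0$ and $L\ge1$ there is a $\frac1{11}$-observable POMDP with $S=5$, $O=10$, $A=4$ and $H=\mathcal O((1+1/\gamma)L)$ in which no $L$-window policy is $\frac1{8\gamma}$-optimal.
\end{theorem}

\section{Risk Belief and Rank Collapse}\label{sec:collapse}

A filter forgets its prior when its window matrices are close to rank one. The following weaker property holds for the risk belief.

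\begin{theorem}[Rank collapse]\label{thm:collapse}
Let the model be $\lambda$-decodable and let $k>1/\lambda$ be an integer. For every $\gamma$ and every plan $\mathcal G$ from $t$ to $h=t+L$,
\[
\sum_{g\in\mathcal G}\mathsf s_k(\tM_g)\ \le\ 2S^{3/2}\exp\Big(-\frac L2\,\kl(1/k,\lambda)\Big).
\]
If $k=\lceil3/\lambda\rceil$, then $\kl(1/k,\lambda)\ge\lambda/4$.
\end{theorem}

The condition $k>1/\lambda$ is necessary. Take $k$ static states, one observation and zero reward. This model is $1/k$-decodable, and every $\tM_g$ is the identity.

The idea of the proof is to follow $k$ vectors through the updates and show that the volume they span shrinks. The matrices $P_{h,a}$ can expand the usual norms. They never increase the upper value, however, so we measure volume with the upper value.

\subsection{The Volume Potential}

Call $(\rho,Y)\in\R_+^S\times\R^{S\times k}$ a \emph{pair} if $Y_s=0$ whenever $\rho(s)=0$. Nonnegative matrices map pairs to pairs. We use the convention $0/0=0$.

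\begin{definition}[Volume potential]
A \emph{splitting} of a pair $(\rho,Y)$ consists of a matrix $R\in\R^{k\times k}$ with $\det R=1$ and finitely many pieces $(\rho_j,\theta_j)\in\R_+^S\times\R^k$ such that
\[
\rho=\sum_j\rho_j,\qquad YR=\sum_j\rho_j\theta_j^\top .
\]
Taking infima over all splittings, define
\[
\Psi_h(\rho,Y)=\inf\sum_jV_h(\rho_j)|\theta_j|^2,\qquad
\bar\Psi_h(\rho,Y)=\inf\sum_j\bar V_h(\rho_j)|\theta_j|^2 .
\]
\end{definition}

For any $R$ with $\det R=1$, the pieces $(\rho(s)e_s,(YR)_s/\rho(s))$ form a splitting. Since $V_h(e_s)=\bar V_h(e_s)=w_h(s)$, it follows that
\begin{equation}\label{eq:atomic}
\Psi_h(\rho,Y),\ \bar\Psi_h(\rho,Y)\ \le\ \sum_s\frac{w_h(s)\,|(YR)_s|^2}{\rho(s)}.
\end{equation}
In the other direction, the potential controls Euclidean volume.

\begin{lemma}[Volume bound]\label{lem:volume}
$k\det(Y^\top W_h^2Y)^{1/k}\le\|\rho\|_{w_h}\Psi_h(\rho,Y)$.
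\end{lemma}
\begin{proof}
Take any splitting, and put $X=YR$ and $\kappa=\sum_jV_h(\rho_j)|\theta_j|^2$. By Cauchy--Schwarz and Lemma~\ref{lem:bellman}(b),
\[
w_h(s)^2|X_s|^2\le w_h(s)\rho(s)\sum_jw_h(s)\rho_j(s)|\theta_j|^2\le w_h(s)\rho(s)\,\kappa .
\]
Summing over $s$ gives $\mathrm{tr}(X^\top W_h^2X)\le\|\rho\|_{w_h}\kappa$. Apply the AM--GM inequality to the eigenvalues, and use $\det R=1$.
\end{proof}

\subsection{Contraction of the Potential}

\begin{lemma}[Actions do not expand]\label{lem:action}
For every action $a$, $\ \bar\Psi_{h+1}(P_{h,a}\rho,P_{h,a}Y)\le\Psi_h(\rho,Y)$.
\end{lemma}
\begin{proof}
Given a splitting of $(\rho,Y)$, replace each $\rho_j$ by $P_{h,a}\rho_j$. This splits the new pair, and $\bar V_{h+1}(P_{h,a}\rho_j)\le V_h(\rho_j)$ by Lemma~\ref{lem:bellman}(a).
\end{proof}

\begin{lemma}[Observations contract]\label{lem:obs}
If $k>1/\lambda$, then
\[
\sum_o\Psi_h(D_{h,o}\rho,D_{h,o}Y)\le e^{-\kl(1/k,\lambda)}\,\bar\Psi_h(\rho,Y).
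\]
\end{lemma}
\begin{proof}
We omit the index $h$. Take any splitting of $(\rho,Y)$, and put
\[
X=YR,\qquad \kappa=\sum_j\bar V(\rho_j)|\theta_j|^2=\sum_{o,j}V(D_o\rho_j)|\theta_j|^2,\qquad p(s)=\frac{w(s)|X_s|^2}{\rho(s)}.
\]
By Eq.~\eqref{eq:atomic}, $\|p\|_1\ge\bar\Psi(\rho,Y)$.

\emph{Step 1: each observation singles out a direction.} Let $s_o$ maximize $p(s)\bO(o|s)$. Let $u_o$ be a unit vector with $\langle u_o,X_{s_o}\rangle=|X_{s_o}|$. Since $X_s=\sum_j\rho_j(s)\theta_j$ and $\rho(s)=\sum_j\rho_j(s)$, Cauchy--Schwarz gives
\[
|X_{s_o}|^2\le\rho(s_o)\sum_j\rho_j(s_o)\langle u_o,\theta_j\rangle^2 .
\]
By Lemma~\ref{lem:bellman}(b), $V(D_o\rho_j)\ge w(s_o)\bO(o|s_o)\rho_j(s_o)$. These two bounds and Eq.~\eqref{eq:guess} yield
\begin{equation}\label{eq:spike}
\sum_{o,j}V(D_o\rho_j)\langle u_o,\theta_j\rangle^2\ \ge\ \sum_op(s_o)\bO(o|s_o)\ \ge\ \lambda\|p\|_1\ \ge\ \lambda\bar\Psi(\rho,Y).
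\end{equation}

\emph{Step 2: shrink that direction.} For $\tau\in(0,1]$, let
\[
R_o=\tau^{-1/(2k)}\big(I-(1-\sqrt\tau)\,u_ou_o^\top\big).
\]
This matrix is symmetric and has determinant one. It satisfies
\[
|R_o\theta|^2=\tau^{-1/k}\big(|\theta|^2-(1-\tau)\langle u_o,\theta\rangle^2\big).
\]
The matrix $RR_o$ and the pieces $(D_o\rho_j,R_o\theta_j)$ split the pair $(D_o\rho,D_oY)$. By Eq.~\eqref{eq:spike},
\[
\sum_o\Psi(D_o\rho,D_oY)\le\tau^{-1/k}\big(\kappa-(1-\tau)\lambda\bar\Psi(\rho,Y)\big).
\]
Letting $\kappa$ approach its infimum $\bar\Psi(\rho,Y)$ gives the factor $\tau^{-1/k}(1-\lambda+\lambda\tau)$. Finally,
\begin{equation}\label{eq:chernoff}
\min_{0<\tau\le1}\tau^{-1/k}(1-\lambda+\lambda\tau)=e^{-\kl(1/k,\lambda)},
\end{equation}
with the minimum at $\tau=\frac{1-\lambda}{\lambda(k-1)}<1$.
\end{proof}

\subsection{From Volume to Singular Values}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
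Write $d=\kl(1/k,\lambda)$. If $k\ge3/\lambda$, then $\tau=\frac12$ in Eq.~\eqref{eq:chernoff} gives $e^{-d}\le\exp(\frac{\lambda\ln2}3-\frac\lambda2)\le e^{-\lambda/4}$. This is the last claim.

For the main bound we may assume $k\le S$. Let $\Xi\in\R^{S\times k}$ have independent standard Gaussian entries. Put $\rho=W_t^{-1}\one$ and $Y=W_t^{-1}\Xi$. Eq.~\eqref{eq:atomic} with $R=I$ gives $\Psi_t(\rho,Y)\le\|\Xi\|_F^2$. Applying Lemmas~\ref{lem:action} and~\ref{lem:obs} at each node of the plan gives
\[
\sum_{g\in\mathcal G}\Psi_h(M_g\rho,M_gY)\le e^{-Ld}\|\Xi\|_F^2 .
\]
Let $n_g=\|M_g\rho\|_{w_h}=\|\tM_g\one\|_1$. If $n_g=0$ then $\tM_g=0$, so we omit such windows. By Lemma~\ref{lem:volume},
\begin{equation}\label{eq:det}
\sum_g\frac k{n_g}\det\big(\Xi^\top\tM_g^\top\tM_g\Xi\big)^{1/k}\le e^{-Ld}\|\Xi\|_F^2 .
\end{equation}

Let the columns of $Q$ be the top $k$ right singular vectors of $\tM_g$. Then $\tM_g^\top\tM_g\succeq\mathsf s_k(\tM_g)^2QQ^\top$, so the determinant in Eq.~\eqref{eq:det} is at least $\mathsf s_k(\tM_g)^{2k}\det(Q^\top\Xi)^2$. The matrix $Q^\top\Xi$ is a standard $k\times k$ Gaussian matrix. By Gram--Schmidt, its squared determinant is a product of variables with laws $\chi_1^2,\dots,\chi_k^2$. Jensen's inequality and $\E\ln\chi_1^2=-1.27\ldots$ give
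\[
\E|\det(Q^\top\Xi)|^{2/k}\ge\exp(\E\ln\chi_1^2)\ge\tfrac14 .
\]
Take expectations in Eq.~\eqref{eq:det} and use $\E\|\Xi\|_F^2=Sk$. We obtain $\sum_g\mathsf s_k(\tM_g)^2/n_g\le4Se^{-Ld}$. By Lemma~\ref{lem:bellman}(c), $\sum_gn_g\le S^2$. Cauchy--Schwarz completes the proof.
\end{proof}

\section{Error Analysis}\label{sec:error}

We now prove Theorem~\ref{thm:upper}. Until the last step we assume $|\gamma|\ge\epsilon/H^2$.

\subsection{From Suboptimality to Belief Points}

Let $d_h(\sigma)=\inf\{\|\sigma-xb\|_{w_h}:b\in\mathcal B_h,\ x\ge0\}$. Let $\mathcal F_h$ be the set of histories $f_h$ whose actions agree with $\pi^\star$. It is a plan from $1$ to $h$.

\begin{lemma}\label{lem:tele}
$|Z(\widehat\pi)-Z(\pi^\star)|\le\sum_{h=1}^H\sum_{f\in\mathcal F_h}d_h(\sigma_{h,f})$.
\end{lemma}
\begin{proof}
Write $\varsigma=\mathrm{sgn}(\gamma)$ and $\widehat V_h(\sigma)=\max_{\beta\in\Gamma_h}\varsigma\langle\sigma,\beta\rangle$. Take $\beta\in\Bk_h(\Gamma_{h+1})$, $b\in\mathcal B_h$ and $x\ge0$. The choice of $\beta_b$ and the bounds $0\le\beta,\beta_b\le w_h$ give
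\[
\varsigma\langle\sigma,\beta-\beta_b\rangle\le\varsigma\langle\sigma-xb,\beta-\beta_b\rangle\le\|\sigma-xb\|_{w_h}.
\]
Hence, for every action $a$,
\[
\sum_o\widehat V_{h+1}(\mathsf U_{h,a,o}\sigma)\le\max_{\beta\in\Bk_h(\Gamma_{h+1})}\varsigma\langle\sigma,\beta\rangle\le\widehat V_h(\sigma)+d_h(\sigma).
\]
Apply this with $\sigma=\sigma_{h,f}$ and $a=\pi_h^\star(f)$, and sum over $f\in\mathcal F_h$ and $h\in[H]$. The sum telescopes. Its end terms are $\sum_{f\in\mathcal F_{H+1}}\widehat V_{H+1}(\sigma_{H+1,f})=\varsigma Z(\pi^\star)$ and $\widehat V_1(\mu_1)=\varsigma Z(\widehat\pi)$. Optimality of $\pi^\star$ gives $\varsigma Z(\pi^\star)\ge\varsigma Z(\widehat\pi)$.
\end{proof}

\subsection{Restart from a Sparse Prior}

\begin{lemma}\label{lem:sparse}
For $M\in\R^{S\times S}$ and $p\in\Delta(\mathscr S)$, some $q\in\Delta(\mathscr S)$ with at most $k$ nonzero entries satisfies $\|M(p-q)\|_1\le\sqrt{2S}\,\mathsf s_k(M)$.
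\end{lemma}
\begin{proof}
If $k\ge S$, take $q=p$. Otherwise, let the columns of $Q$ be the top $k-1$ right singular vectors of $M$. Carath\'eodory's theorem in $\R^{k-1}$ gives a distribution $q$ with at most $k$ nonzero entries and $Q^\top q=Q^\top p$. Then $|M(p-q)|\le\mathsf s_k(M)|p-q|\le\sqrt2\,\mathsf s_k(M)$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $h>L$ and $t=h-L$. For every $\sigma\in\R_+^S$ and every plan $\mathcal G$ from $t$ to $h$,
\[
\sum_{g\in\mathcal G}d_h(M_g\sigma)\le4S^2\eta\,\|\sigma\|_{w_t}.
\]
\end{lemma}
\begin{proof}
By homogeneity we may assume that $p=W_t\sigma$ is a distribution. Let $q_g$ be given by Lemma~\ref{lem:sparse} for $\tM_g$ and $p$. Set $c_g(s)=0$ if $q_g(s)<\eta$. Otherwise, let $c_g(s)$ be $q_g(s)/w_t(s)$ rounded down to an integer power of $1+\eta$. Then $c_g\in\mathcal C$ and $0\le q_g-W_tc_g\le\eta\one$. Since $M_gc_g\in\mathcal B_h$ and $\tM_g$ is nonnegative,
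\[
d_h(M_g\sigma)\le\|\tM_g(p-W_tc_g)\|_1\le
\underbrace{\sqrt{2S}\,\mathsf s_k(\tM_g)}_{\text{sparsification}}+\underbrace{\eta\|\tM_g\one\|_1}_{\text{rounding}} .
\]
By Theorem~\ref{thm:collapse} and Eq.~\eqref{eq:param}, the first terms sum to at most $2\sqrt2S^2e^{-\lambda L/8}\le3S^2\eta$. By Lemma~\ref{lem:bellman}(c), the second terms sum to at most $S^2\eta$.
\end{proof}

\subsection{Accuracy and Running Time}

For $h\le L$, every risk belief lies in $\mathcal B_h$ and contributes no error. For $h>L$, put $t=h-L$. The continuations under $\pi^\star$ of each $f\in\mathcal F_t$ form a plan. Lemmas~\ref{lem:cover} and~\ref{lem:bellman}(c) therefore give
\[
\sum_{f\in\mathcal F_h}d_h(\sigma_{h,f})\le4S^2\eta\sum_{f\in\mathcal F_t}\|\sigma_{t,f}\|_{w_t}\le4S^3\eta\,V_1(\mu_1).
\]
If $\gamma>0$, then $V_1(\mu_1)=Z(\pi^\star)$. If $\gamma<0$, then $V_1(\mu_1)\le1\le e^{|\gamma|H}Z(\pi^\star)$. In both cases,
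\begin{equation}\label{eq:sign}
V_1(\mu_1)\le e^{(-\gamma)^+H}Z(\pi^\star).
\end{equation}
By Lemma~\ref{lem:tele} and the choice of $\eta$,
\[
\big|Z(\widehat\pi)/Z(\pi^\star)-1\big|\le\tfrac12\min\{1,|\gamma|\epsilon\}.
\]
Since $|\ln(1+x)|\le2|x|$ for $|x|\le\frac12$, the controller $\widehat\pi$ is $\epsilon$-optimal.

Next we count operations. From $|\gamma|\ge\epsilon/H^2$ we get $\ln(1/\eta)\le\mathcal O(\iota)+(-\gamma)^+H$, so $L=\mathcal O(\ell)$. A nonzero entry of a vector in $\mathcal C$ has $S$ possible positions and $\mathcal O((|\gamma|H+\ln\frac2\eta)/\eta)$ possible values. Hence $\ln|\mathcal C|=\mathcal O(\ell)$, and
\[
|\Gamma_h|\le|\mathcal B_h|\le(OA)^L|\mathcal C|\le(2OA)^{\mathcal O(\ell)}.
\]
The total work is polynomial in this bound and in $S,O,A,H$. It is therefore also $(2OA)^{\mathcal O(\ell)}$.

Finally, suppose $|\gamma|<\epsilon/H^2$. By Hoeffding's lemma, the entropic risk at level $\gamma$ differs from the mean return by at most $|\gamma|H^2/8$. So Line~\ref{line:small} changes each $J(\pi)$ by at most $\epsilon/4$. An $\epsilon/2$-optimal policy for the new level is thus $\epsilon$-optimal for the old one, and $\iota$ changes by at most a constant factor. This proves Theorem~\ref{thm:upper}. \qed

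\paragraph{Discussion} The asymmetry between the two signs comes entirely from Eq.~\eqref{eq:sign}. Rank collapse controls errors relative to $\max_\pi Z(\pi)$. That is the optimum of a risk-seeking agent. A risk-averse agent wants $\min_\pi Z(\pi)$, which can be exponentially smaller. Theorems~\ref{thm:width} and~\ref{thm:hard} show that the resulting cost is real.

As $\gamma\to0$, Theorem~\ref{thm:upper} has the same order in the exponent as the bound of \cite{DJS} when $S,O,A,H$ and $1/\epsilon$ are polynomially related. The new point is that this running time persists when $\gamma H$ is as large as any polynomial in these parameters. Under the Exponential Time Hypothesis, quasi-polynomial time is already necessary at $\gamma=0$ \cite{GMR}.

\section{Conclusion and Future Work}

With a decodable sensor, quasi-polynomially many beta vectors suffice for a risk-seeking agent, although its risk belief need not forget. A risk-averse agent needs a number that is exponential in $|\gamma|H$. Our results concern planning in a known model, and they do not cover the bonuses and clipping of BVVI. Combining sparse restarts with optimistic exploration is a natural next step. It is also open whether the factor $\alpha^{-2}$ in the exponent is necessary for risk-seeking agents in $\alpha$-observable models.

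\appendix

\section{Lower Bounds}

\subsection{The Audit Model}

Both lower bounds use the following POMDP. Step $1$ is idle, and the next $N$ steps are \emph{rounds}. In a round, the state consists of an auditor's memory and a \emph{prompt}. The prompt is drawn afresh, uniformly from a set that may depend on the round. The auditor updates its memory from the round number, the prompt and the action. After round $N$ the state becomes \textsf{pass} or \textsf{fail} and stays there. Each of the remaining $T=H-N-1$ steps pays $1$ in \textsf{pass}. All other rewards are zero.

With probability $\lambda$ the sensor outputs the whole state. Otherwise it outputs only the prompt, in a separate alphabet that has one extra symbol for \textsf{pass} and \textsf{fail}. This sensor is $\lambda$-decodable and $\lambda$-observable. Call a run \emph{blind} if the state is output in none of the $N$ rounds. This event has probability $(1-\lambda)^N$. It is independent of the prompts and of the auditor's initial memory.

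A policy that fails with probability $q$ has
\begin{equation}\label{eq:audit}
Z=q+(1-q)e^{\gamma T},\qquad T-J=-\frac1\gamma\ln\big(1-q+qe^{-\gamma T}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:width}}

The claim is trivial for $n=0$, so let $n\ge1$ and $N=2n$. Then $T\ge H/2$. The first $n$ prompts $z_1,\dots,z_n$ are uniform on $[H]$, and the later prompts are constant. The action set is $[H]$. The auditor starts with a uniform index $j\in[n]$ and stores $z_j$. It passes the agent exactly when the action in round $n+j$ equals $z_j$.

Besides $j$, the auditor holds nothing, a symbol or a verdict. Hence $S\le nH(H+3)+2$ and $O\le S+H+1$, and both are at most $H^3$. The policy that repeats the prompts never fails, so $J(\pi^\star)=T$.

Consider a controller of width at most $H^n/2$. On a blind run, its last $n$ answers are determined by its node in round $n+1$. So it repeats at most half of the $H^n$ prompt strings correctly. On any other string, the auditor finds an error with probability at least $1/n$.

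Since $\epsilon\le H^{-2}$, the definition of $n$ gives $4\lambda n\le\ln\frac1{H\epsilon}+\frac14(-\gamma)^+H$. Using also $1-\lambda\ge e^{-2\lambda}$ and $H>4n$, we obtain
\[
q\ge\frac{(1-\lambda)^{2n}}{2n}\ge\frac{e^{-4\lambda n}}{2n}>2\epsilon\,e^{-(-\gamma)^+H/4}.
\]
If $0<\gamma\le1$, then Eq.~\eqref{eq:audit} gives $T-J\ge q(1-e^{-\gamma})/\gamma\ge q/2>\epsilon$.

If $-1\le\gamma<0$, then $e^x-1\ge xe^{x/2}$ gives $e^{|\gamma|T}-1\ge|\gamma|e^{|\gamma|H/4}$. Therefore
\[
T-J=\frac1{|\gamma|}\ln\big(1+q(e^{|\gamma|T}-1)\big)>\frac{\ln(1+2|\gamma|\epsilon)}{|\gamma|}\ge\epsilon .
\]
In both cases the controller is not $\epsilon$-optimal. The bound on $q$ is preserved under mixtures, so randomization does not help. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

It is PSPACE-complete to decide a formula $\forall z_1\exists y_1\cdots\forall z_N\exists y_N\,\psi$, where $\psi$ is a CNF with $m$ clauses. Let the prompt in round $i$ be a uniform bit $z_i$, and let the action in that round be $y_i$. The auditor picks a uniform clause and records whether it has been satisfied. It passes the agent if the clause is satisfied at the end. Put
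\[
q_0=\frac{(1-\lambda)^N}{2^Nm}.
\]
Choose an integer $H=\mathcal O(N+\ln m)$ with $H\ge4\max\{N+1,\ \ln(1/q_0)/|\gamma|\}$. The resulting model has polynomial size.

If the formula is true, a winning strategy never fails. Hence $J(\pi^\star)=T\ge3H/4$.

Suppose the formula is false. On blind runs, any deterministic policy is a strategy for the existential player. It therefore falsifies some clause for some prompt string, and so $q\ge q_0$. By Eq.~\eqref{eq:audit}, $Z\ge q_0$. Since $\gamma<0$, this gives $J\le\ln(1/q_0)/|\gamma|\le H/4$. \qed

\section{Proof of Theorem~\ref{thm:window}}

\paragraph{The model} There are four live states $(x,z)\in\{0,1\}^2$ and one absorbing dead state. The action set is $\{0,1\}^2$, and the observation set is $\mathscr S\times\{0,1\}$. At steps $1$ and $2$ the state is $(x,0)$ for a uniform bit $x$, and actions have no effect.

Let $n=L+1$. Steps $3,\dots,n+2$ are rounds. At the start of each round, a live state keeps $x$ and draws a fresh uniform $z$. In every round but the last, the state survives only if the action is $(z,0)$. In the last round it survives only if the action is $(z,x)$. The state is then frozen for $T=\lceil n/\gamma\rceil$ steps, each of which pays $1$ if it is alive. Other rewards are zero, and $H=n+2+T$.

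Outside the rounds, state $s$ emits $(s,0)$. In a round, $s=(x,z)$ emits
\[
(s,1-z)\ \text{ with probability }\tfrac1{11},\qquad
(s',z)\text{ with }s'\sim\mathrm{Unif}(\mathscr S)\ \text{ otherwise}.
\]
The dead state follows the same rule with $z=0$. The first coordinate has law $\frac1{11}e_s+\frac{10}{11}\mathrm{Unif}(\mathscr S)$, so the model is $\frac1{11}$-observable.

\paragraph{Survival probability} Fix $x$, a round that starts alive, and an observation $(s',y)$. The probability of this observation together with $z=y$ is $\frac12\cdot\frac{10}{11}\cdot\frac15=\frac1{11}$, whatever $x$ is. Its probability together with $z\ne y$ is at most $\frac1{22}$.

Fix a deterministic policy. For a sequence $\omega$ of $n$ round observations, let $P(x,\omega)$ be the probability, given $x$, of seeing $\omega$ and surviving. Call $(x,\omega)$ \emph{faithful} if the policy answers each $(s',y)$ with $(y,0)$ before the last round and with $(y,x)$ in the last round. Then $P(x,\omega)=11^{-n}$ for faithful pairs, and $P(x,\omega)\le\frac1211^{-n}$ for all others. The agent sees $x$ at step $2$, so it can make every pair faithful. The optimal survival probability is therefore $P^\star=(10/11)^n$.

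Now take a deterministic $L$-window policy. Its last-round action depends only on $(a_3,o_4,\dots,a_{n+1},o_{n+2})$. If $(0,\omega)$ and $(1,\omega)$ were both faithful, they would have the same window and different last actions. This is impossible, so the policy survives with probability $P\le\frac34P^\star$. The same bound holds for mixtures of such policies.

We have $Z=1+(e^{\gamma T}-1)P$ and $(e^{\gamma T}-1)P^\star\ge(e^n-1)(10/11)^n\ge1$. Hence $Z\le\frac78Z(\pi^\star)$. The loss is at least $\ln(8/7)/\gamma>1/(8\gamma)$. \qed

\section{Proof of Corollary~\ref{cor:reach}}

Append $T=m(H+1)$ steps that freeze the state, reuse the last sensor, and pay $1$ in $\mathscr S_0$. Set all other rewards to zero, and take $\gamma=1$. Then $Z(\pi)=1+y(\pi)$, where $y(\pi)=(e^T-1)\,\mathbb P^\pi(s_{H+1}\in\mathscr S_0)$.

If the target is unreachable, there is nothing to prove. Otherwise some fixed action sequence reaches it with probability at least $2^{-T}$. Since $T\ge2$, this gives $y^\star:=\max_\pi y(\pi)\ge1$. Theorem~\ref{thm:upper} with accuracy $\epsilon/2$ returns, in the stated time, a policy with
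\[
1+y(\widehat\pi)\ge(1-\tfrac\epsilon2)(1+y^\star)\ge1+(1-\epsilon)y^\star .
\]
Hence $y(\widehat\pi)\ge(1-\epsilon)y^\star$, as required. \qed

\end{document}
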